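# AN ELEMENTARY CONVERGENCE PROOF FOR IMPACT MEASUREMENTS IN MULTI-AGENT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the online estimation of the total impact measurement (TIM), which describes how strongly one agent's actions can change another agent's expected return. The main theorem of *Detecting Influence Structures in Multi-Agent Reinforcement Learning* states that a running average converges to TIM almost surely while the state-action functions are still being learned. Its proof rests on two general theorems of stochastic approximation with Markov noise. We give a short, self-contained proof. Expanding the square of the sampling error shows that a weighted series of squared errors is finite, and expanding its cube then shows that the error converges. The argument needs no differential equation, martingale, maximal inequality, subsequence, or Borel–Cantelli lemma. It covers all Robbins–Monro stepsize sequences, monotone or not, and also proves the convergence theorem for the state impact measurement (SIM).

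## 1 INTRODUCTION

Agents that share an environment rarely affect each other equally, and it is useful to learn from observed play whose actions matter to whom. For the average reward setting, Anonymous (n.d.), henceforth the source paper, proposes TIM and SIM for this purpose. Each is estimated by averaging samples computed from a learned state-action function. The main result, Theorem 5.6 there, is the almost sure convergence of the TIM estimate.

This does not follow directly from the ergodic theorem, because the samples carry unequal weights and the function being sampled keeps changing. The source paper therefore passes to an ordinary differential equation (ODE). It cites one theorem to show that the iterates are bounded and another to show that they approach the ODE's equilibrium.

Our contribution is a proof that replaces both theorems with the expansions of a square and a cube. If $z_t$ is the error in the estimated frequency of one state-action pair and $\alpha_t$ is the stepsize, the argument is

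$$\mathbb{E}\sum_t \alpha_t z_t^2<\infty
\quad\Longrightarrow\quad
\sum_t\left|z_{t+1}^3-z_t^3\right|<\infty \text{ a.s.}
\quad\Longrightarrow\quad
z_t \text{ converges a.s.}$$

The limit is zero because $\sum_t\alpha_t=\infty$. The only passage from expectations to sample paths is the fact that a nonnegative series with finite expectation is almost surely finite. We add no hypothesis to the theorem and drop some that are not needed.

## 2 RELATED WORK

We know of no other proof written specifically for this theorem, so we also compare with the general methods from which one can be assembled.

The source paper uses the ODE method of Borkar (2008), in the form quoted by Zhang et al. (2018). Related treatments of Markov noise include Karmakar & Bhatnagar (2018) and Liu et al. (2025). These handle nonlinear recursions, at the cost of compactness arguments for interpolated trajectories, and both assume monotone stepsizes. Another route turns the noise into a martingale plus correction terms, using the Poisson equation (Benveniste et al., 1990) or perturbed test functions (Kushner & Yin, 2003). One can also combine the mixingale convergence theorem of McLeish (1975) with Kronecker's lemma. These arguments are brief once a convergence theorem for random series, and the maximal or upcrossing inequality behind it, is taken as given. Ours requires no such theorem.

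The closest work concerns strong laws proved from second moments. Etemadi (1983) treats weighted averages under a covariance condition, by applying Chebyshev's inequality and the Borel–Cantelli lemma along geometric subsequences and then filling the gaps by monotonicity. Our Lemma 3.3 is a strong law of this known type, and we do not claim its statement as new. For equal weights, Davenport et al. (1963) and Lyons (1988) deduce almost sure convergence from the finiteness of $\sum_t \mathbb{E}[z_t^2]/t$, again through a subsequence. We use the weighted form of their criterion, but select no subsequence and have no gaps to fill.

In optimization, it is standard to obtain a bound on $\sum_t\alpha_tz_t^2$ by telescoping and to combine it with a bound on the increments (Alber et al., 1998; Bertsekas & Tsitsiklis, 2000). The second step is usually a proof by contradiction about excursions between two levels, as in Cortild et al. (2026, Lemma A.3). Bottou (1998) instead bounds the expected variation of the squared gradient and uses quasi-martingale convergence. Our cube is a discrete version of the device in Tao's (1997) alternative to Barbălat's lemma: if $f\in L^2$ and $f'$ is bounded, then $(f^3)'$ is integrable; see also Farkas & Wegner (2016). Separating an iterate into averaged noise and a remainder is also standard (Tsitsiklis, 1994). What we add is the combination of these ideas into a direct proof for Markov samples.

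## 3 BACKGROUND

This section fixes the model and states the averaging lemma that carries the proof.

### 3.1 MULTI-AGENT MDP

The agents $\mathcal{N}=\{1,\dots,N\}$ act in a Markov decision process (MDP) with finite state space $\mathcal{S}$, finite joint action space $\mathcal{A}=\prod_{i\in\mathcal N}\mathcal{A}^i$, and transition probabilities $P$. A joint policy $\pi$ is fixed. Given the past, the action $a_t$ is drawn from $\pi(s_t,\cdot)$, and then $s_{t+1}$ is drawn from $P(\cdot|s_t,a_t)$. The distribution of $s_0$ is arbitrary. The states form a Markov chain with transition probabilities $P_\pi(s'|s)=\sum_a\pi(s,a)P(s'|s,a)$.

**Assumption 3.1.** The chain $P_\pi$ is irreducible and aperiodic.

Let $d_\pi$ be its stationary distribution, and put $d^{\mathcal A}_\pi(s,a)=d_\pi(s)\pi(s,a)$. There are constants $C>0$ and $\rho\in(0,1)$ with

$$\left|P_\pi^n(s|s')-d_\pi(s)\right|\le C\rho^n\qquad\text{for all } s,s'\in\mathcal S,\ n\ge0. \tag{1}$$

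This is the textbook convergence theorem for finite chains (Levin et al., 2017, Theorem 4.9). Appendix B recalls its short proof.

### 3.2 RECURSIVE AVERAGING

**Assumption 3.2.** The stepsizes are a deterministic sequence $\alpha_t>0$ with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Lemma 3.3.** Let Assumption 3.2 hold with all $\alpha_t\le1$, and let $p\in[0,1]$. Let $\xi_0,\xi_1,\dots$ be random variables with values in $[-p,1-p]$ such that, for some $C\ge0$ and $\rho\in(0,1)$,

$$\mathbb{E}[\xi_k\xi_t]\le C\rho^{t-k-1}\qquad\text{for all } k<t. \tag{2}$$

Then the sequence given by

$$z_0=0,\qquad z_{t+1}=(1-\alpha_t)z_t+\alpha_t\xi_t \tag{3}$$

converges to zero almost surely.

## 4 CONVERGENCE OF THE IMPACT MEASUREMENTS

We now state the two convergence theorems. Appendix A contains their proofs and that of Lemma 3.3.

### 4.1 THE TOTAL IMPACT MEASUREMENT

Fix agents $i,j\in\mathcal N$. Agent $j$ approximates its state-action function by $Q^j_\pi(s,a,\eta)$, where $\eta\in\mathbb{R}^{k_j}$, and a learning algorithm supplies random parameters $\eta^j_t$. The following quantities are those of the source paper.

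**Definition 4.1** (Impact sample and TIM). Writing $a^{-i}$ for the actions of all agents except $i$, set

$$U_\pi^{i\to j}(s,a,\eta)=\max_{b\in\mathcal A^i}Q_\pi^j(s,a^{-i},b,\eta)-\min_{b\in\mathcal A^i}Q_\pi^j(s,a^{-i},b,\eta),$$

$$TI^{i\to j}(\pi,\eta)=\sum_{s,a}d^{\mathcal A}_\pi(s,a)\,U_\pi^{i\to j}(s,a,\eta).$$

**Assumption 4.2.** For all $s$ and $a$, the map $\eta\mapsto Q^j_\pi(s,a,\eta)$ is continuous. Moreover, $\eta_t^j$ converges almost surely to a limit $\eta^{j,*}\in\mathbb R^{k_j}$.

Starting from any real, possibly random, initial value, TIM is estimated by

$$\nu^{i\to j}_{t+1}=(1-\alpha_t)\nu^{i\to j}_t+\alpha_t\,U_\pi^{i\to j}(s_t,a_t,\eta^j_t). \tag{4}$$

**Theorem 4.3** (Theorem 5.6 of the source paper). Under Assumptions 3.1, 3.2, and 4.2,

$$\nu_t^{i\to j}\to TI^{i\to j}(\pi,\eta^{j,*})\quad\text{almost surely.}$$

The source paper also assumes strictly positive policies and a deterministic bound on $\sup_t\|\eta^j_t\|$. We use neither. The parameters $\eta_t^j$ may depend on the trajectory in any way, and their limit may be random.

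### 4.2 THE STATE IMPACT MEASUREMENT

**Definition 4.4** (SIM). For $s\in\mathcal S$, set $SI^{i\to j}(s,\pi,\eta)=\sum_a\pi(s,a)\,U_\pi^{i\to j}(s,a,\eta)$.

Let $\tau_0<\tau_1<\cdots$ be the times at which the chain visits $s$. They are almost surely finite, since the chain is finite and irreducible. The estimate for $s$ is updated at these times by

$$\nu^{i\to j}_{n+1}(s)=(1-\alpha_n)\nu^{i\to j}_n(s)+\alpha_n\,U_\pi^{i\to j}(s,a_{\tau_n},\eta^j_{\tau_n}).$$

**Theorem 4.5** (Theorem 5.9 of the source paper). Under Assumptions 3.1, 3.2, and 4.2, for every $s\in\mathcal S$,

$$\nu_n^{i\to j}(s)\to SI^{i\to j}(s,\pi,\eta^{j,*})\quad\text{almost surely.}$$

## 5 FINAL REMARKS

The proof is short because the estimate enters Equation 4 linearly and has no effect on the trajectory. All probabilistic work can therefore be done on averages of indicator functions, which are bounded automatically. The learned parameters are then handled one sample path at a time. Like the original theorems, our statements concern a fixed policy.

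The direct argument also closes a small gap. The general convergence theorem, as quoted in the source paper (Theorem 3.4 there), assumes only an irreducible chain and Robbins–Monro stepsizes, and in that form it is false (Appendix C). The usual ODE proof needs eventually nonincreasing stepsizes; see Karmakar & Bhatnagar (2018, proof of Lemma 3.2 in the arXiv version). Our proof uses aperiodicity instead, which the source paper assumes. Its main theorem thus holds for every stepsize sequence for which it was stated.

## REFERENCES

Ya. I. Alber, A. N. Iusem, and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming*, 81:23–35, 1998.

Anonymous. Detecting influence structures in multi-agent reinforcement learning. Manuscript under double-blind review, n.d.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

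D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642, 2000.

V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Hindustan Book Agency, 2008.

L. Bottou. Online learning and stochastic approximations. In D. Saad (ed.), *On-Line Learning in Neural Networks*. Cambridge University Press, 1998.

D. Cortild, C. Cartis, and J. Peypouquet. Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance. arXiv:2604.22581, 2026.

H. Davenport, P. Erdős, and W. J. LeVeque. On Weyl's criterion for uniform distribution. *Michigan Mathematical Journal*, 10:311–314, 1963.

N. Etemadi. Stability of sums of weighted nonnegative random variables. *Journal of Multivariate Analysis*, 13:361–365, 1983.

B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. *American Mathematical Monthly*, 123, 2016. arXiv:1411.1611.

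P. Karmakar and S. Bhatnagar. Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. *Mathematics of Operations Research*, 43, 2018. arXiv:1503.09105.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.

D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2nd edition, 2017.

S. D. Liu, S. Chen, and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *Journal of Machine Learning Research*, 26, 2025. arXiv:2401.07844.

R. Lyons. Strong laws of large numbers for weakly correlated random variables. *Michigan Mathematical Journal*, 35:353–359, 1988.

D. L. McLeish. A maximal inequality and dependent strong laws. *Annals of Probability*, 3:829–839, 1975.

G. Tao. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control*, 42(5):698, 1997.

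J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. In *International Conference on Machine Learning*, 2018.

## A PROOFS OF THE CONVERGENCE STATEMENTS

### A.1 PROOF OF LEMMA 3.3 (RECURSIVE AVERAGING)

*Proof.* By convexity, $z_t$ stays in $[-p,1-p]$. Hence $|z_t|\le1$, and the increment $h_t=z_{t+1}-z_t=\alpha_t(\xi_t-z_t)$ satisfies $|h_t|\le\alpha_t$. Unrolling Equation 3 writes $z_t$ as a linear combination of the $\xi_k$ with $k<t$, whose coefficients $\alpha_k\prod_{k<l<t}(1-\alpha_l)$ are deterministic and lie in $[0,\alpha_k]$. So Equation 2 gives

$$\mathbb E[z_t\xi_t]\le C\sum_{k<t}\alpha_k\rho^{t-k-1}.$$

*The square.* Expanding $z_{t+1}^2=(z_t+h_t)^2$ yields

$$2\alpha_tz_t^2\le z_t^2-z_{t+1}^2+\alpha_t^2+2\alpha_tz_t\xi_t.$$

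Take expectations and sum over $t<T$. The differences of squares telescope to $-\mathbb E[z_T^2]\le0$. Writing $m=t-k$ and letting $T\to\infty$, we get by monotone convergence

$$2\,\mathbb E\sum_t\alpha_tz_t^2
\le\sum_t\alpha_t^2+2C\sum_{m\ge1}\rho^{m-1}\sum_k\alpha_k\alpha_{k+m}
\le\Big(1+\frac{2C}{1-\rho}\Big)\sum_t\alpha_t^2<\infty,$$

where we used $2\alpha_k\alpha_{k+m}\le\alpha_k^2+\alpha_{k+m}^2$. Thus $\sum_t\alpha_tz_t^2<\infty$ almost surely. Fix a sample path on which this holds.

*The cube.* Expanding $z_{t+1}^3=(z_t+h_t)^3$ yields

$$\left|z_{t+1}^3-z_t^3\right|=\left|3z_t^2h_t+(2z_t+z_{t+1})h_t^2\right|\le3\alpha_tz_t^2+3\alpha_t^2.$$

The right-hand side is summable, so $z_t^3$ converges, and therefore $z_t$ converges. Since $\sum_t\alpha_tz_t^2<\infty$ and $\sum_t\alpha_t=\infty$, the limit is zero. □

### A.2 PROOF OF THEOREM 4.3 (CONVERGENCE OF THE TIM ESTIMATE)

*Proof.* We omit the agent indices. Since $\alpha_t\to0$ and the initial conditions are arbitrary, we may discard finitely many steps and assume that all $\alpha_t\le1$.

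Write $Y_t=(s_t,a_t)$. For each pair $y=(s,a)$, put $\xi_t(y)=\mathbb I_{\{Y_t=y\}}-d^{\mathcal A}_\pi(y)$ and define $z_t(y)$ by Equation 3. For $k<t$, the Markov property gives

$$\mathbb E[\xi_t(y)\mid Y_k]=\pi(s,a)\sum_{s'}P(s'|Y_k)\left(P_\pi^{t-k-1}(s|s')-d_\pi(s)\right).$$

By Equation 1, this is at most $C\rho^{t-k-1}$ in absolute value. As $\xi_k(y)$ is a function of $Y_k$ with $|\xi_k(y)|\le1$, Equation 2 holds. Lemma 3.3 with $p=d_\pi^{\mathcal A}(y)$ shows that $z_t(y)\to0$ almost surely.

Fix a sample path on which $\eta_t\to\eta^*$ and $z_t(y)\to0$ for each of the finitely many $y$. Set

$$e_t=\nu_t-TI(\pi,\eta^*)-\sum_yU_\pi(y,\eta^*)\,z_t(y).$$

It suffices to show that $e_t\to0$. Because $\sum_yU_\pi(y,\eta^*)\xi_t(y)=U_\pi(Y_t,\eta^*)-TI(\pi,\eta^*)$, Equations 3 and 4 give

$$e_{t+1}=(1-\alpha_t)e_t+\alpha_t\beta_t,\qquad \beta_t=U_\pi(Y_t,\eta_t)-U_\pi(Y_t,\eta^*).$$

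Each of the finitely many functions $U_\pi(y,\cdot)$ is continuous, being a maximum minus a minimum of finitely many continuous functions. Hence $\beta_t\to0$. By induction on $t\ge n$,

$$|e_t|\le|e_n|\prod_{k=n}^{t-1}(1-\alpha_k)+\sup_{k\ge n}|\beta_k|.$$

The product tends to zero as $t\to\infty$, since $\sum_k\alpha_k=\infty$. Letting first $t$ and then $n$ tend to infinity proves that $e_t\to0$. □

### A.3 PROOF OF THEOREM 4.5 (CONVERGENCE OF THE SIM ESTIMATE)

*Proof.* The event $\{\tau_n=t\}$ is decided before $a_t$ is drawn, and on this event $a_t$ has conditional law $\pi(s,\cdot)$. The actions $Y_n=a_{\tau_n}$ are therefore independent with this law. For each $a\in\mathcal A$, the variables $\xi_n(a)=\mathbb I_{\{Y_n=a\}}-\pi(s,a)$ thus satisfy Equation 2 with $C=0$. After we discard finitely many visits so that $\alpha_n\le1$, Lemma 3.3 gives $z_n(a)\to0$ almost surely.

Since $\eta_{\tau_n}\to\eta^*$ almost surely, the argument for $e_t$ in Appendix A.2 applies with $U_\pi(s,a,\cdot)$, $SI(s,\pi,\eta^*)$, and $\eta_{\tau_n}$ in place of $U_\pi(y,\cdot)$, $TI(\pi,\eta^*)$, and $\eta_t$. □

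## B THE MIXING BOUND

We recall the classical proof of Equation 1. A finite irreducible aperiodic chain has a power $P_\pi^r$ whose entries are all at least some $\delta\in(0,1)$. For $f:\mathcal S\to\mathbb R$, let $\operatorname{osc}f=\max f-\min f$. Every value of $P_\pi^rf$ lies between $\min f+\delta\operatorname{osc}f$ and $\max f$. So $P_\pi^r$ shrinks the oscillation by the factor $1-\delta$, and $P_\pi$ never increases it.

Let $f$ be the indicator of $s$. By stationarity, $d_\pi(s)$ is a weighted mean of the values $(P_\pi^nf)(s')=P^n_\pi(s|s')$. Therefore

$$\left|P_\pi^n(s|s')-d_\pi(s)\right|\le\operatorname{osc}(P_\pi^nf)\le(1-\delta)^{\lfloor n/r\rfloor},$$

which gives Equation 1 with $C=(1-\delta)^{-1}$ and $\rho=(1-\delta)^{1/r}$.

## C THE ROLE OF THE ASSUMPTIONS

The following examples are not needed for the proofs. Both concern the recursion $x_{t+1}=(1-\alpha_t)x_t+\alpha_tY_t$, where $Y_t$ is a chain on $\{0,1\}$ with uniform stationary distribution. The associated ODE, $\dot x=\frac12-x$, has the globally asymptotically stable equilibrium $\frac12$.

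*Irreducibility alone does not suffice.* Let $Y_t=t\bmod2$ and $x_0=\frac23$. The stepsizes $\alpha_{2n}=\frac1{n+1}$ and $\alpha_{2n+1}=\frac2{n+3}$ satisfy Assumption 3.2. By induction, $x_{2n}=\frac23$ and $x_{2n+1}=\frac{2n}{3(n+1)}$, so $x_t\to\frac23$. This is the counterexample mentioned in Section 5.

*The stepsizes cannot depend freely on the samples.* Let the $Y_t$ be independent fair bits and $x_0=1$. Put $\alpha_t=\frac1{t+1}$ if $Y_t=1$, and $\alpha_t=4^{-t-1}$ otherwise. Both series conditions of Assumption 3.2 hold almost surely. However, the downward moves of $x_t$ total at most $\frac13$, so $x_t\ge\frac23$ for all $t$.
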